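# Regression for Left-Truncated and Right-Censored Data from the Observed Events Alone: Identification and Efficiency under Heterogeneous Linear Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression methods for truncated event times usually require each subject's entry time. We consider samples that contain only the covariates and times of the observed events, where the chance of being observed is an unknown function of the event time. We assume that the conditional quantiles are linear in continuous covariates, and that the derivative of the coefficient vector spans at least three dimensions on every interval of quantile levels. We prove that the regression is then identified on any connected observed region, up to an affine relabelling of the levels. Three cannot be lowered to two. With $2k+3$ dimensions, selection may also depend arbitrarily on $k$ unknown linear combinations of the covariates. For $k=0$, under smoothness, positivity and nonvanishing slopes, a one-step sieve likelihood estimator is root-$n$ consistent, asymptotically normal and semiparametrically efficient in the model for a band of levels.

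## 1. Introduction

An event in a cohort study is recorded only if it occurs after enrollment and before follow-up ends. The usual corrections compare each case with the subjects then under observation, and so they need entry and exit times. Case series and death registries often lack these times, and they say nothing about people whose events were missed. We ask whether the population regression can still be recovered.

Let $Y^*$ be a possibly transformed event time, $Z\in\mathbb R^d$ a vector of continuous covariates, $T$ the truncation time and $C$ the censoring time. We see $(Z,Y)=(Z,Y^*)$ if $T<Y^*\le C$, and nothing otherwise. Suppose that $(T,C)$ is independent of $Y^*$ given $Z$, and that its law depends on $Z$ through $AZ$ for a $k\times d$ matrix $A$. The observations then have density

$$\rho(z,y)=h(z)\,w(y,Az)\,f(y\mid z).\tag{1}$$

Here $f$ is the conditional density of $Y^*$, $w(y,Az)={\rm pr}(T<y\le C\mid Z=z)$, and $h$ is proportional to the covariate density. All three factors are unknown. When $k=0$, the function $w$ depends on $y$ only. Equation (1) also covers double truncation, length bias and outcome-dependent nonresponse.

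Write $x=(1,z^{\rm T})^{\rm T}$ and $X=(1,Z^{\rm T})^{\rm T}$. We use the linear quantile model of Koenker and Bassett (1978),

$$Y^*=X^{\rm T}\beta(U),\qquad U\mid Z\sim{\rm Uniform}(0,1),\tag{2}$$

with $x^{\rm T}\beta(u)$ increasing in $u$. The last $d$ coordinates of $\beta(u)$ are the slopes, denoted by $\gamma(u)$. Constant slopes give the accelerated failure time model.

With recorded truncation times, that model was studied by Bhattacharya et al. (1983), Lai and Ying (1992) and Ying et al. (2020). Matthews and Nan (2025), our starting point, fit it by the sieve likelihood method of Ding and Nan (2011). Chen et al. (2018) treated location-scale regression with a known truncation point, and Frumento and Bottai (2017) treated quantile regression with recorded truncation times.

Less is known when selection is unspecified. The pairwise conditioning of Liang and Qin (2000) removes $h$ and $w$ and retains the odds ratios of a parametric model. Chen et al. (2014) estimate the direction of a constant slope vector. Lee et al. (2024) and Kouridakis et al. (2026) allow an unknown truncation set but assume normal errors. Tang et al. (2003), D'Haultfœuille (2010) and Arellano and Bonhomme (2017) use covariate information on unselected subjects. We know of no earlier result identifying both $\beta(\cdot)$ and an unspecified $w$ from the selected sample alone.

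We show that sufficiently varied covariate effects make this possible. The covariate distribution need not be known, and no parametric family is assumed. Linearity of all quantiles has previously been used to remove a different distortion, measurement error in the response (Hausman et al., 2021).

## 2. Identification

Dots denote derivatives in the level. Let $\Omega\subset\mathbb R^d\times\mathbb R$ be open and connected. We call $f$ a *linear quantile density* on $\Omega$ if there are a $C^2$ path $\beta$ and a continuous level function $u=u(z,y)$ such that

$$y=x^{\rm T}\beta(u),\qquad f(y\mid z)=1/\{x^{\rm T}\dot\beta(u)\}>0\qquad\text{on }\Omega.$$

Under (2), $u$ is the conditional distribution function. Nothing is required outside $\Omega$.

The *rank* of $\beta$ is the smallest dimension of ${\rm span}\{\dot\beta(u):u\in I\}$ over nonempty open intervals $I$ of levels. Accelerated failure time and location-scale models have rank one. Rank three requires $d\ge2$.

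**Theorem 1.** *Let $f$ and $\tilde f$ be linear quantile densities on $\Omega$, with paths $\beta,\tilde\beta$ and levels $u,v$. Suppose that*

$$h(z)w(y,Az)f(y\mid z)=\tilde h(z)\tilde w(y,\tilde Az)\tilde f(y\mid z)$$

*almost everywhere on $\Omega$, for positive measurable $h,w,\tilde h,\tilde w$. Let $m$ be the dimension of the space spanned by the rows of $A$ and $\tilde A$. If $\beta$ has rank at least $m+3$, then there are constants $c_0$ and $c_1>0$ such that, on $\Omega$,*

$$v=c_0+c_1u,\qquad \tilde\beta(c_0+c_1u)=\beta(u),\qquad \tilde f=c_1f.$$

Thus rank $3$ suffices when $k=0$, rank $k+3$ when $A$ is known, and rank $2k+3$ when $A$ is unknown. No rank condition is placed on the competing path $\tilde\beta$.

The data therefore determine every quantile hyperplane that meets $\Omega$, and every ratio $f(y\mid z)/f(y'\mid z')$ within $\Omega$. When $k=0$ they determine $w$ up to scale on the observed range. The two constants reflect probability that may be hidden below and above that range.

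**Corollary 1.** *In Theorem 1, suppose that $u$ and $v$ are conditional distribution functions and that $\Omega$ contains a line $\{z\}\times\mathbb R$. Then $\tilde\beta=\beta$ on $(0,1)$.*

Indeed, both levels run from $0$ to $1$ along that line.

The proof of Theorem 1 is in Appendix A. Along the intersection of two competing quantile hyperplanes, the derivative of the log density ratio is a rational function. It has a pole that moves with the hyperplane, and a fixed selection function cannot reproduce such a pole. The argument is in the spirit of the algebraization theorems of web geometry (Pereira and Pirio, 2015), although it uses none of them.

## 3. Sieve Likelihood Approach

From now on $k=0$ and $g=\log w$. Fix a compact convex set $\mathcal Z\subset\mathbb R^d$ with interior point $z_\circ$, a compact interval $J$, and $y_0<y_1$ in $J$. We remove the unidentified constants by requiring

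$$x_\circ^{\rm T}\beta(0)=y_0,\qquad x_\circ^{\rm T}\beta(1)=y_1,\qquad g(y_0)=0.\tag{3}$$

Thus $\beta(u)$ now denotes the coefficient vector at population level $(1-u)F(y_0\mid z_\circ)+uF(y_1\mid z_\circ)$, where $F$ is the conditional distribution function of $Y^*$.

Let $r$ be the smallest integer exceeding $(d+1)/2$, and put $s=2r+1$ and $Q=\mathcal Z\times[0,1]$. For a constant $L$, let $\Theta$ consist of the pairs $\theta=(\beta,g)$, defined on $[0,1]$ and $J$, that satisfy (3) and the following constraints:

- The weak derivatives of $\beta$ of orders $0,\dots,s+1$, and of $g$ of orders $0,\dots,s$, are bounded by $L$.
- On $Q$, $p(z,u):=x^{\rm T}\dot\beta(u)\ge1/L$ and $x^{\rm T}\beta(u)\in J$.

Define the band $B_\beta=\{(z,x^{\rm T}\beta(u)):(z,u)\in Q\}$. Let $J_\beta$ be its projection on the $y$-axis and $u_\beta(z,y)$ its level function. The model is imposed on the band only:

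$$\rho\{z,x^{\rm T}\beta(u)\}\,p(z,u)=h(z)\exp[g\{x^{\rm T}\beta(u)\}]\quad\text{on }Q,\text{ for some }h.\tag{4}$$

Given $Z$ and membership in the band, an observation has log-likelihood

$$g(Y)-\log p\{Z,u_\beta(Z,Y)\}-\log\int_0^1\exp[g\{X^{\rm T}\beta(u)\}]\,du.$$

For a function $\phi$ on $Q$, define

$$C_\theta\phi=\phi-\frac{\int_0^1\phi\,e^{g(x^{\rm T}\beta)}du}{\int_0^1e^{g(x^{\rm T}\beta)}du},\qquad
\phi^\beta(z,y)=\phi\{z,u_\beta(z,y)\}\,1\{(z,y)\in B_\beta\}.$$

With the conditioning band held fixed, the score in direction $a=(b,\eta)$ is $m_\theta(a)=(S_\theta a)^\beta$, where

$$S_\theta a=C_\theta V_\beta a,\qquad V_\beta a=\eta\{x^{\rm T}\beta(u)\}-\frac{\partial}{\partial u}\frac{x^{\rm T}b(u)}{p(z,u)}.$$

Different paths select different observations, so their likelihoods are not directly comparable. We therefore begin with a minimum distance estimate. Let $P_n$ be the empirical measure and $H^r(Q)$ the Sobolev space. Choose $\hat\theta=(\hat\beta,\hat g)\in\Theta$ to minimize, to within $1/n$,

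$$D_n(\theta)=\sup\{|P_n(C_\theta\phi)^\beta|:\|\phi\|_{H^r(Q)}\le1\}.$$

Our targets are the linear functionals

$$\psi(\theta)=c^{\rm T}\beta(u_*)+\int_{y_0}^{y_1}\omega(y)g(y)\,dy,$$

where $u_*\in[0,1]$ and $\omega$ is bounded with integral zero. They include each regression coefficient at each level, and contrasts of the averaged log selection probability.

Let $\mathcal S_{\beta,K}$ consist of pairs $(b,\eta)$ of splines of degree $s$, with $K$ equal knot intervals on $[0,1]$ and $J_\beta$, such that $x_\circ^{\rm T}b(0)=x_\circ^{\rm T}b(1)=\eta(y_0)=0$. Compute $\hat\theta$ from one half of the sample, and let $P_n'$ be the empirical measure of the other half. For a basis $(a_j)$ of $\mathcal S_{\hat\beta,K}$, put $M=(m_{\hat\theta}(a_j))_j$ and $\Psi=(\psi(a_j))_j$. One scoring step gives the estimate and variance estimate

$$\psi(\hat\theta)+\Psi^{\rm T}(P_n'MM^{\rm T})^{-1}P_n'M,\qquad \Psi^{\rm T}(P_n'MM^{\rm T})^{-1}\Psi,\tag{5}$$

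with a generalized inverse if needed. Exchange the halves and average to obtain $\hat\psi_n$ and $\hat\sigma_n^2$. Sample splitting of this kind follows Schick (1986).

## 4. Asymptotic Results

The observations are independent with law $P$. We assume the following.

(A.1) On $\mathcal Z\times J$, $P$ has a density with $1/L\le\rho\le L$, and $\log\rho$ has two uniformly bounded derivatives in $y$.

(A.2) Equation (4) holds at some $\theta_0=(\beta_0,g_0)\in\Theta$ that satisfies the inequality constraints of $\Theta$ strictly.

(A.3) The slope vector $\gamma_0(u)$ is nonzero for every $u\in[0,1]$.

(A.4) Either (a) $\beta_0$ has rank at least three, or (b) it has rank two and every $\theta\in\Theta$ satisfying (4) almost everywhere has $\beta=\beta_0$.

No smoothness of the covariate density is needed. Condition (A.4)(b) allows a single covariate, but it assumes the uniqueness that Theorem 1 supplies under (a).

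Write $\|\cdot\|$ for the norm of $L^2(Q)$, and define

$$\|(b,\eta)\|_\beta^2=\|b\|_{H^1}^2+\inf_{t\in\mathbb R}\|\eta(x^{\rm T}\beta)-t\|^2,\qquad
\varepsilon(\theta)=\|\beta-\beta_0\|_{C^2}+\sup_{J_\beta}|g-g_0|.$$

Let $\mathcal H_\beta$ be the Hilbert space of pairs of finite norm with $x_\circ^{\rm T}b(0)=x_\circ^{\rm T}b(1)=0$, where $\eta$ is taken modulo constants.

**Theorem 2.** *Under (A.1)–(A.4), $\|\hat\theta-\theta_0\|_{\hat\beta}=O_p(n^{-1/3})$ and $\varepsilon(\hat\theta)=o_p(n^{-1/6})$.*

The product of these rates is $o_p(n^{-1/2})$, which is what the scoring step needs. Let $\mathcal P$ be the set of laws that have density at most $2L$ on $\mathcal Z\times J$ and satisfy (4) for some $\theta\in\Theta$.

**Theorem 3.** *Suppose (A.1)–(A.4) hold and $K\asymp n^\nu$, where $1/(2s)<\nu<2/\{3(d+2)\}$. There is a unique $a^*\in\mathcal H_{\beta_0}$ with*

$$P\{m_{\theta_0}(a^*)m_{\theta_0}(a)\}=\psi(a)\qquad\text{for all }a\in\mathcal H_{\beta_0}.$$

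*With $l^*=m_{\theta_0}(a^*)$ and $\sigma^2=P(l^{*2})<\infty$,*

$$n^{1/2}\{\hat\psi_n-\psi(\theta_0)\}=n^{-1/2}\sum_{i=1}^nl^*(Z_i,Y_i)+o_p(1)\to N(0,\sigma^2)$$

*in distribution. The estimator is regular and semiparametrically efficient at $P$ in $\mathcal P$, and $\hat\sigma_n^2\to\sigma^2$ in probability.*

The proofs are in Appendix B. The main step shows that the information controls the $H^1$ norm of a perturbation of $\beta$, even though $h$ and $w$ are unknown. Evaluation at one level is continuous in that norm, which explains the parametric rate.

## 5. Examples and the Role of Rank

Consider $Z\in[0,1]^2$ and

$$Y^*=\Phi^{-1}(U)+(1+\lambda U)Z_1+(1+\lambda U^2)Z_2,$$

where $\Phi$ is the standard normal distribution function. At $\lambda=0$ this is the normal linear model, and the slopes are not identified. Selection with $w(y)=e^{-y^2/2}$ produces exactly an unselected normal regression with slopes $1/2$ and variance $1/2$.

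For every $\lambda>0$ the rank is three, because $(\Phi^{-1})'$ is analytic and not affine. Corollary 1 then identifies the whole regression under any unknown, everywhere positive $w(y)$.

Both rank thresholds, three for identification and two for regular estimation, are sharp.

**Proposition 1.** *(a) Theorem 1 with $m=0$ is false for rank two.*

*(b) Suppose (A.1) and (A.2) hold and $\dot\beta_0(u)=\kappa(u)\bar\beta$ on $[0,1]$, with $\kappa$ positive and infinitely differentiable. Then no slope $\gamma_j(u_*)$ has a regular estimator at $P$ in $\mathcal P$.*

*Proof.* (a) Take $y=u^2+z_1u$ and $y=v^2-z_1v$ on $0<z_1<0.1$, $0.1<y<0.5$, using the positive roots. Both paths have rank two and both give the density $(z_1^2+4y)^{-1/2}$. Their slopes have opposite signs.

(b) Take $\eta=0$ and $x^{\rm T}b(u)=\kappa(u)(z_j-z_{\circ j})$. Then $x^{\rm T}b/p$ does not depend on $u$, so the submodel $P_t$ in (B.7) has score zero. The $n$-fold products of $P_{n^{-1/2}}$ and $P$ therefore merge in total variation. Their slopes differ by $n^{-1/2}\kappa(u_*)$, which is incompatible with regularity. ∎

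## 6. Discussion

When linear quantile effects vary enough across levels, the observed events contain the information needed to correct for their own selection. The assumption of constant slopes, which is convenient when entry times are available, describes a degenerate case of this problem.

The results have several limits. They rely on linearity of the quantiles and on continuous covariates. The asymptotics are pointwise, and precision should be expected to be poor near rank one. Estimation is treated only for $k=0$, and efficiency refers to the chosen band. The initial minimization is not convex, and we have not studied finite-sample performance. We have also not classified the ambiguous paths of rank two, or shown that $2k+3$ is optimal when $k\ge1$.

## Appendix A. Proof of Theorem 1

Implicit differentiation gives $du=f\,\{dy-\gamma(u)^{\rm T}dz\}$, and similarly for $v$. Hence

$$G:=\frac{\partial}{\partial y}\log\frac f{\tilde f}
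=\frac{x^{\rm T}\ddot{\tilde\beta}(v)}{\{x^{\rm T}\dot{\tilde\beta}(v)\}^2}-\frac{x^{\rm T}\ddot\beta(u)}{\{x^{\rm T}\dot\beta(u)\}^2}.$$

**Lemma 1.** *Let $\delta$ be a $C^2$ path of rank three in $\mathbb R^3$, and let $\xi=\delta\times\dot\delta$. Then $\det(\delta,\dot\delta,\ddot\delta)\ne0$ on a dense open set. No nonzero vector is orthogonal to $\xi(u)$ throughout an interval.*

*Proof.* If $\xi$ vanished on an interval, $\delta$ would stay on a line on some subinterval. So $\xi\neq0$ on a dense open set. We have

$$\xi\times\dot\xi=\det(\delta,\dot\delta,\ddot\delta)\,\delta.$$

If the determinant vanished on an interval where $\xi\ne0$, then $\xi$ would have a fixed direction and $\dot\delta$ would stay in a plane. This proves the first claim.

A vector orthogonal to $\xi$ on an interval is also orthogonal to $\dot\xi$. It is therefore a multiple of $\delta(u)$ wherever the determinant is nonzero. The direction of $\delta$ is not constant there, so the vector is zero. ∎

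**Lemma 2.** *Let $d=2$, let $\beta$ have rank three, and suppose $G$ depends only on $y$. Then $\tilde\beta(v)=\beta(u)$ and $G=0$ on $\Omega$.*

*Proof.* Suppose $\beta(u)\ne\tilde\beta(v)$ at some point. Both planes contain that point, so their slopes differ. Thus $du$ and $dv$ are independent, and $(u,v)$ is an open map nearby.

Keep $v$ fixed, and put $\delta(u)=\beta(u)-\tilde\beta(v)$ and $\xi=\delta\times\dot\beta$. By Lemma 1, after moving the point slightly we have

$$\xi(u)^{\rm T}\ddot\beta(u)\ne0,\qquad \xi(u)^{\rm T}\dot{\tilde\beta}(v)\ne0\tag{A}$$

for all $u$ in a small interval. The points with levels $(u,v)$ include a segment, depending continuously on $u$, on which $x^{\rm T}\delta(u)=0$ and $y=x^{\rm T}\tilde\beta(v)$.

Now regard $x\in\mathbb R^3$ as homogeneous coordinates, and let $e=(1,0,0)^{\rm T}$. On the projective line $\ell_u=\{x:x^{\rm T}\delta(u)=0\}$, define

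$$R_u(x)=x^{\rm T}e\left[\frac{x^{\rm T}\ddot{\tilde\beta}(v)}{\{x^{\rm T}\dot{\tilde\beta}(v)\}^2}-\frac{x^{\rm T}\ddot\beta(u)}{\{x^{\rm T}\dot\beta(u)\}^2}\right],\qquad y(x)=\frac{x^{\rm T}\tilde\beta(v)}{x^{\rm T}e}.$$

On the segment, $R_u(x)=G\{y(x)\}$. At $\xi(u)\in\ell_u$, the form $x^{\rm T}\dot\beta(u)$ has a simple zero and $x^{\rm T}e$ has at most a simple zero. By (A), $R_u$ has a pole there.

In particular, $R_u$ is not constant on the segment, so neither is $y(x)$. Consequently $\tilde\beta(v)$ and $e$ are linearly independent, $y$ is a projective coordinate on $\ell_u$, and $G$ agrees with a rational function on the $y$-range of the segment. For nearby $u$ these ranges overlap, so the rational function is the same for all of them.

The value $y\{\xi(u)\}\in\mathbb R\cup\{\infty\}$ is one of its finitely many poles. It is continuous in $u$ and hence constant. Some nontrivial combination of $\tilde\beta(v)$ and $e$ is therefore orthogonal to $\xi(u)$ on an interval. This contradicts Lemma 1, and proves $\tilde\beta(v)=\beta(u)$.

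It follows that $du$ and $dv$ are parallel. Locally $v=\varphi(u)$, so $\tilde f/f=\dot\varphi(u)$ and

$$G\{x^{\rm T}\beta(u)\}\;x^{\rm T}\dot\beta(u)=-\ddot\varphi(u)/\dot\varphi(u).$$

Suppose the right side is nonzero on an interval. Then $x^{\rm T}\dot\beta(u)$ is constant in every $z$-direction orthogonal to $\gamma(u)$, so $\dot\gamma(u)$ is a multiple of $\gamma(u)$. On a subinterval $\gamma$ stays on a line, and $\beta$ has rank at most two. This contradiction gives $G=0$. ∎

*Proof of Theorem 1.* Let $N=\ker A\cap\ker\tilde A$, which has codimension $m$. Small mixed differences of $\log(f/\tilde f)$, taken in $y$ and in a direction of $N$, vanish almost everywhere. By continuity they vanish everywhere. So $G$ is locally constant along $N$.

Fix a point $(z,y)$, and an interval of levels around $u(z,y)$ on which $x^{\rm T}\dot\beta>0$. The space $\mathbb Rx\oplus(\{0\}\times N)$ has codimension $m$. On each subinterval, the restrictions of the linear forms $\dot\beta(u)$ to this space span at least three dimensions, and they do not annihilate $x$. Hence, for $(n_1,n_2)$ outside a proper algebraic subset of $N^2$, the derivatives of the path

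$$u\mapsto\bigl(x^{\rm T}\beta(u),\,n_1^{\rm T}\gamma(u),\,n_2^{\rm T}\gamma(u)\bigr)$$

span $\mathbb R^3$ on that subinterval. Taking all subintervals with rational endpoints shows that this path has rank three for almost every $(n_1,n_2)$.

Apply Lemma 2 to a small box in the slice $z+t_1n_1+t_2n_2$. Since the point was arbitrary, throughout $\Omega$ we obtain $G=0$ and

$$\tilde\gamma_N(v)=\gamma_N(u),$$

where the subscript denotes projection on $N$. Differentiating shows that $du$ and $dv$ are parallel wherever $\dot\gamma_N(u)\ne0$. Such points are dense, since otherwise the rank would be at most $m+1$.

Therefore $dv=(\tilde f/f)\,du$ everywhere. Locally $\tilde f/f$ is a function of $u$, and $G=0$ makes it constant. Connectedness gives $v=c_0+c_1u$. The two hyperplanes through each point are parallel and hence equal. ∎

## Appendix B. Proofs of Theorems 2 and 3

Positive constants $C$ and $c'$ do not depend on $n$, $K$ or $\theta$. We use three standard facts.

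- The space $H^r(Q)$ embeds in the Hölder space of order $1/2$, and $\|\phi\|_{H^j}\le C\|\phi\|^{1-j/l}\|\phi\|_{H^l}^{j/l}$ for $j\le l$.
- The unit ball of $H^r(Q)$ has sup-norm entropy $O(t^{-(d+1)/r})$ at radius $t$ (Birman and Solomjak, 1967).
- A function with $l\le s+1$ bounded derivatives has a spline approximation of degree $s$ whose $j$th derivative has uniform error $O(K^{j-l})$, for $j<l$ (Schumaker, 2007, Chapter 6).

With the true $h$, put $\langle\phi_1,\phi_2\rangle_\theta=\int_Q\phi_1\phi_2\,h\,e^{g(x^{\rm T}\beta)}$. These inner products are uniformly equivalent to that of $L^2(Q)$. The operator $C_\theta$ is the corresponding projection off the functions of $z$.

We also need three observations about $\zeta(z,u)=\eta\{x^{\rm T}\beta(u)\}$.

First, $B_\beta$ is convex, has bounded diameter, and contains a ball of fixed radius. Comparing its horizontal sections with those of a cone gives

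$$\|\zeta\|^2\ge c'\int_{J_\beta}\eta(y)^2\,{\rm dist}(y,\partial J_\beta)^d\,dy.\tag{B.1}$$

By (A.3), $[y_0,y_1]$ is interior to $J_{\beta_0}$. Hence $|\psi(a)|\le C\|a\|_\beta$ for $\beta$ near $\beta_0$.

Second, approximation by smooth $\eta$ shows that, in distributions,

$$p\,\nabla_z\zeta=\gamma\,\partial_u\zeta.\tag{B.2}$$

Third, we have the following weak compactness property.

(W) If $\beta_j\to\beta_0$ in $C^2$ and $\zeta_j=\eta_j(x^{\rm T}\beta_j)$ is bounded in $L^2(Q)$, then along a subsequence $\eta_j\rightharpoonup\eta$ in $L^2_{\rm loc}({\rm int}\,J_{\beta_0})$ and $\zeta_j\rightharpoonup\eta(x^{\rm T}\beta_0)$.

The first convergence follows from (B.1). For the second, integrate against a smooth function supported inside $Q$ and change variables from $u$ to $y$.

**Lemma 3.** *If $a=(b,\eta)\in\mathcal H_{\beta_0}$ and $S_{\theta_0}a=0$, then $b=0$ and $\eta$ is constant.*

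*Proof.* Drop the subscript $0$. For some $\alpha\in L^2(\mathcal Z)$,

$$\zeta-\partial_u(x^{\rm T}b/p)=\alpha(z).$$

Take a nonzero smooth $\chi\ge0$ supported inside $\mathcal Z$. Multiply by $\chi xp$ and integrate over $z$:

$$\Bigl(\int\chi xx^{\rm T}dz\Bigr)\dot b=\Bigl(\int\chi xx^{\rm T}\zeta\,dz\Bigr)\dot\beta+\int\chi x\Bigl(\frac{\dot p\,x^{\rm T}b}{p}-p\alpha\Bigr)dz.\tag{B.3}$$

The matrix on the left is invertible. By (B.2) and (A.3), $\partial_u\zeta=p\gamma^{\rm T}\nabla_z\zeta/|\gamma|^2$. Integration by parts in $z$ then gives

$$\Bigl\|\int\chi xx^{\rm T}\zeta\,dz\Bigr\|_{H^1(0,1)}\le C\|\zeta\|.\tag{B.4}$$

So $b\in H^2$, $\eta$ is locally absolutely continuous, and almost everywhere

$$\eta'\{x^{\rm T}\beta(u)\}=p^{-1}\partial_u^2(x^{\rm T}b/p)=\frac{\text{a cubic form in }x}{p^4}.$$

For almost every $u$, this makes $\eta'$ rational on the open interval $\{x^{\rm T}\beta(u):z\in{\rm int}\,\mathcal Z\}$. These intervals cover ${\rm int}\,J_\beta$, so $\eta'$ is a single rational function there. The display therefore extends to an identity of rational functions of $z$. Choosing $u$ with $\dot\gamma(u)\neq0$ and letting $z\to\infty$ along a generic ray shows that $\eta'$ vanishes at infinity.

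If $\eta'\not\equiv0$, it has a finite complex pole $y_*$. The identity then forces $p=0$ on the complex hyperplane $x^{\rm T}\beta(u)=y_*$. Thus $\dot\beta(u)$ is a multiple of the nonzero vector $\beta(u)-(y_*,0,\dots,0)^{\rm T}$ for almost every $u$, and by continuity for every $u$. That vector has constant direction, so $\beta$ has rank one. This contradicts (A.4), and $\eta$ is constant.

Now $\partial_u^2(x^{\rm T}b/p)=0$. Multiplying by $p^3$ shows that the linear form $x^{\rm T}\dot\beta$ divides $(x^{\rm T}b)(x^{\rm T}\ddot\beta)^2$ for almost every $u$. Since the rank is at least two, $\dot\beta$ and $\ddot\beta$ are independent on a dense open set. By continuity, $b=\mu\dot\beta$ everywhere for a scalar function $\mu$. Finally $\ddot\mu=0$ and $\mu(0)=\mu(1)=0$, so $b=0$. ∎

The next proof follows the compactness and uniqueness pattern familiar from Korn's inequality.

**Lemma 4.** *If $\varepsilon(\theta)$ is small enough, then $c'\|a\|_\beta\le\|S_\theta a\|\le C\|a\|_\beta$ on $\mathcal H_\beta$.*

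*Proof.* The upper bound is immediate. If the lower bound fails, there are $\theta_j$ and $a_j$ with $\varepsilon(\theta_j)\to0$, $\int_Q\zeta_j=0$, $\|b_j\|_{H^1}^2+\|\zeta_j\|^2=1$, and

$$\zeta_j-\partial_u(x^{\rm T}b_j/p_j)-\alpha_j(z)\to0\quad\text{in }L^2(Q).$$

The $\alpha_j$ are bounded in $L^2$, and the $b_j$ are precompact in the uniform norm. Equation (B.3) holds with an $o(1)$ error in $L^2$, and (B.4) holds uniformly. Hence $(b_j)$ is precompact in $H^1$.

Next take a smooth $\chi_1$ supported in $(0,1)$ with integral one. In $L^2(\mathcal Z)$,

$$\alpha_j=\int\chi_1\zeta_j\,du+\int\dot\chi_1\,\frac{x^{\rm T}b_j}{p_j}\,du+o(1).$$

By (B.2), the gradient of the first integral is $-\int\partial_u(\chi_1\gamma_j/p_j)\zeta_j\,du$. Both integrals are therefore bounded in $H^1(\mathcal Z)$. Rellich's theorem makes $(\alpha_j)$ precompact in $L^2$, and then so is $(\zeta_j)$.

By (W), a subsequence has a limit in $\mathcal H_{\beta_0}$ with norm one and score zero. This contradicts Lemma 3. ∎

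The Riesz representation theorem now gives the existence and uniqueness of $a^*$. Let $D$ be the criterion $D_n$ with $P$ in place of $P_n$.

**Lemma 5.** *If $D(\theta)\to0$ in $\Theta$, then $\varepsilon(\theta)\to0$. Write $\varepsilon=\varepsilon(\theta)$ and $\Delta=\|\theta-\theta_0\|_\beta$. For small $\varepsilon$ and all $\phi\in L^2(Q)$,*

$$\bigl|P(C_\theta\phi)^\beta+\langle C_\theta\phi,S_\theta(\theta-\theta_0)\rangle_\theta\bigr|\le C\varepsilon\Delta\|C_\theta\phi\|.\tag{B.5}$$

*Moreover, $\Delta\le CD(\theta)^{2/3}$ and $\varepsilon\le C\Delta^{1-r/s}$.*

*Proof.* The set $\Theta$ is compact in $C^2\times C^0$, and $D$ is continuous on it. If $D(\theta)=0$, then (4) holds almost everywhere at $\theta$, for some $h$.

Under (A.4)(a), apply Theorem 1 on the convex set ${\rm int}\,B_\beta\cap{\rm int}\,B_{\beta_0}$. It contains $\{z_\circ\}\times(y_0,y_1)$, along which both levels run from $0$ to $1$. Hence $\beta=\beta_0$. Under (A.4)(b) this equality is assumed. In either case, (3) and (4) give $g=g_0$ on $J_{\beta_0}$. Compactness proves the first claim.

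Write $\theta-\theta_0=(b,\eta)$, and with the true $h$ put

$$W=\log\rho(z,x^{\rm T}\beta)+\log p-g(x^{\rm T}\beta)-\log h.$$

A change of variables gives $P\phi^\beta=\langle\phi,e^W\rangle_\theta$. On the true band, (4) implies $\partial_y(\log\rho-g_0)=-\dot p_0/p_0^2$. Taylor expansion yields

$$W=\frac{x^{\rm T}\dot b}{p_0}-\frac{\dot p_0\,x^{\rm T}b}{p_0^2}-\eta(x^{\rm T}\beta)+O(|b|^2+|\dot b|^2)
=-V_\beta(b,\eta)+O(|b|^2+|\dot b|^2+|b||\ddot b|).$$

Thus $\sup|W|\le C\varepsilon$, and the last remainder has $L^2$ norm at most $C\varepsilon\Delta$. The function $\bar W=W-C_\theta W$ depends only on $z$, and $e^W-e^{\bar W}=\{1+O(\varepsilon)\}C_\theta W$. Since $C_\theta\phi$ is orthogonal to $e^{\bar W}$, (B.5) follows.

Let $t$ attain the infimum in the definition of $\Delta$, and take $\phi=V_\beta(b,\eta)-t$. Its $L^2$ norm is at most $C\Delta$ and its $H^{2r}$ norm is bounded, so $\|\phi\|_{H^r}\le C\Delta^{1/2}$. Lemma 4 and (B.5) give $\Delta^2\le CD(\theta)\Delta^{1/2}$.

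Finally, $\dot b$ and $\eta(x^{\rm T}\beta)-t$ have $L^2$ norms at most $C\Delta$ and bounded $H^s$ norms. Their $H^r$ norms are therefore at most $C\Delta^{1-r/s}$. Sobolev embedding, $r\ge2$ and $\eta(y_0)=0$ give the bound on $\varepsilon$. ∎

*Proof of Theorem 2.* Extend $u_\beta$ by $0$ below the band and by $1$ above it. In sup norm, it is Lipschitz in $\beta$. The set $\Theta$ has sup-norm entropy $O(t^{-1/s})$. Hence the functions $(C_\theta\phi)(z,u_\beta)$, for $\theta\in\Theta$ and $\|\phi\|_{H^r}\le1$, are uniformly bounded with entropy $O(t^{-(d+1)/r}+t^{-2/s})$.

The band indicators have polynomial bracketing numbers, because they depend only on $\beta(0),\beta(1)$ and $\rho$ is bounded. The products therefore have a finite bracketing integral and form a Donsker class (van der Vaart, 1998, Theorem 19.5). So $\sup_\Theta|D_n-D|=O_p(n^{-1/2})$.

Since $D(\theta_0)=0$, we have $D(\hat\theta)=O_p(n^{-1/2})$. Apply Lemma 5, noting that $1-r/s>1/2$. ∎

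**Lemma 6.** *For small $\varepsilon$, let $a_{\theta,K}\in\mathcal S_{\beta,K}$ satisfy $\langle S_\theta a_{\theta,K},S_\theta a\rangle_\theta=\psi(a)$ on $\mathcal S_{\beta,K}$, and put $l_{\theta,K}=m_\theta(a_{\theta,K})$. Then $\|a_{\theta,K}\|_\beta\le C$ and*

$$|Pl_{\theta,K}+\psi(\theta-\theta_0)|\le C(\varepsilon\Delta+K^{-s}).\tag{B.6}$$

*Also, $l_{\theta,K}\to l^*$ in $L^2(P)$ as $\varepsilon\to0$ and $K\to\infty$.*

*Proof.* The norm bound follows from Lemma 4. Approximate $\theta-\theta_0$ by splines, and restore the constraints by adding an affine function to $b$ and a constant to $\eta$. The error in $\|\cdot\|_\beta$ is $O(K^{-s})$. Together with (B.5), this gives (B.6).

Consider any sequence with $\varepsilon\to0$ and $K\to\infty$. By (W), along a subsequence $S_\theta a_{\theta,K}\rightharpoonup S_{\theta_0}\bar a$ and $\psi(a_{\theta,K})\to\psi(\bar a)$ for some $\bar a\in\mathcal H_{\beta_0}$. Testing against spline approximations of a smooth pair $a$ gives $\langle S_{\theta_0}\bar a,S_{\theta_0}a\rangle_{\theta_0}=\psi(a)$. Smooth pairs are dense, so $\bar a=a^*$.

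The squared weighted norm of $S_\theta a_{\theta,K}$ equals $\psi(a_{\theta,K})$, which tends to $\psi(a^*)=\sigma^2$. The weights converge uniformly, so the convergence is strong.

The maps $\phi\mapsto\phi^\beta$ from $L^2(Q)$ to $L^2(P)$ are uniformly bounded. They converge on continuous $\phi$ by dominated convergence, and hence on all $\phi$. This proves the last claim. ∎

*Proof of Theorem 3.* Condition on the half that produced $\hat\theta$. The quantities in (5) do not depend on the basis when the matrix is invertible, so take the basis orthonormal for $\langle S_{\hat\theta}\cdot,S_{\hat\theta}\cdot\rangle_{\hat\theta}$. Then $\Psi^{\rm T}M=l_{\hat\theta,K}$ and $|\Psi|^2\to\sigma^2$ in probability.

On the middle third of each knot interval, the weight in (B.1) is at least $c'K^{-d}$. Equivalence of norms for polynomials and Lemma 4 give

$$\sup|S_{\hat\theta}a|\le CK^{(d+1)/2}\|S_{\hat\theta}a\|\qquad(a\in\mathcal S_{\hat\beta,K}).$$

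Hence $|M|^2\le CK^{d+1}$ and $P|M|^2\le CK$. We now use $\sup|W|\le C\varepsilon$ and a second-moment bound, as in Newey (1997). In operator norm,

$$P_n'MM^{\rm T}-I=O_p\{\varepsilon(\hat\theta)+K^{(d+2)/2}n^{-1/2}\}=o_p(n^{-1/6}).$$

This proves consistency of $\hat\sigma_n^2$. By (B.5) and Theorem 2,

$$|P_n'M|=O_p\{n^{-1/3}+(K/n)^{1/2}\}=O_p(n^{-1/3}).$$

The estimate in (5) is therefore $\psi(\hat\theta)+P_n'l_{\hat\theta,K}+o_p(n^{-1/2})$. By (B.6), this equals

$$\psi(\theta_0)+(P_n'-P)l_{\hat\theta,K}+o_p(n^{-1/2}).$$

Lemma 6 and the conditional Chebyshev inequality allow us to replace $l_{\hat\theta,K}$ by $l^*$, which has mean zero. Averaging over the halves proves the expansion.

For efficiency, we first show that $l^*$ is a gradient. Let $P_t\in\mathcal P$ be differentiable in quadratic mean at $P$, with score $\dot\ell$ and parameters $\theta_t$. The moments defining $D(\theta_t)$ vanish under $P_t$, so $D(\theta_t)=O(|t|)$. Lemma 5 then gives $\varepsilon\Delta=o(|t|)$.

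Put $l_t=l_{\theta_t,K}$ with $K=\lceil1/|t|\rceil$. Since $P_tl_t=0$, (B.6) gives

$$\psi(\theta_t)-\psi(\theta_0)=(P_t-P)l_t+o(t)=t\,P(l^*\dot\ell)+o(t).$$

For the second equality, factor the difference of the densities into the sum and difference of their square roots. The functions $l_t(\rho_t^{1/2}+\rho^{1/2})$ are bounded in $L^2$ and converge in measure, hence weakly, to $2l^*\rho^{1/2}$. The quotient $(\rho_t^{1/2}-\rho^{1/2})/t$ converges strongly to $\dot\ell\rho^{1/2}/2$.

It remains to place $l^*$ in the tangent space. For a smooth pair $a\in\mathcal H_{\beta_0}$ with $\eta(y_0)=0$, let $\theta_t=\theta_0+ta$ and $\alpha=V_{\beta_0}a-S_{\theta_0}a$, which is a function of $z$. Replace $\rho$ on $B_{\beta_t}$ by

$$\frac{h(z)\exp\{g_t(y)-t\alpha(z)\}}{x^{\rm T}\dot\beta_t\{u_{\beta_t}(z,y)\}},\tag{B.7}$$

leave $P$ unchanged elsewhere, and normalize. By (A.2), the resulting law $P_t$ belongs to $\mathcal P$ for small $t$.

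The expansion of $W$, which uses only (A.1) and (A.2), shows that $t^{-1}\log(dP_t/dP)$ is bounded and tends almost everywhere to $m_{\theta_0}(a)$. Thus $P_t$ is differentiable in quadratic mean with this score. These scores form a linear space whose closure contains $l^*$, so $l^*$ is the efficient influence function. An asymptotically linear estimator with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎
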